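# The Extended Semidefinite Nonlinear Complementarity Problem: A Polynomial Algorithm under Uniform Strict Copositivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the extended semidefinite linear complementarity problem, a copositivity condition is known to exclude spurious stationary points of merit functions. We replace one of the two linear mappings in that problem by a Lipschitz function which is accessible only through its values. We prove that, if the copositivity condition holds with a uniform modulus $\delta>0$, the resulting problem can be solved with polynomially many function evaluations and exact real operations. The bound is polynomial in the dimensions and in the logarithms of $1/\delta$, $1/\varepsilon$ and the size of the data. Complementarity and the matrix inequalities are satisfied exactly, and equality constraints within $\varepsilon$. The function need not be monotone. We also show that for $\delta=0$ every deterministic algorithm needs exponentially many evaluations, even on solvable instances.

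**Key words.** extended complementarity problem, semidefinite nonlinear complementarity problem, copositivity, ellipsoid method, oracle complexity

## 1. Introduction

Let $\mathcal S^m$ be the space of real symmetric $m\times m$ matrices with the inner product $\langle x,y\rangle=\mathrm{tr}[xy]$, and let $\mathcal K^m$ be its cone of positive semidefinite matrices. Given $F:\mathcal S^m\to\mathcal S^m$, the semidefinite nonlinear complementarity problem asks for a pair $(x,y)$ with

$$[\text{SDNCP}]\qquad y=F(x),\quad x\in\mathcal K^m,\quad y\in\mathcal K^m,\quad \langle x,y\rangle=0.$$

For linear problems in vector variables, Mangasarian and Pang [6] replaced the equation by an inclusion in a polyhedron; see also Gowda [2]. Shibata, Yamashita and Fukushima [11] introduced the matrix version

$$[\text{XSDLCP}]\qquad Mx-Ny\in C,\quad x\in\mathcal K^m,\quad y\in\mathcal K^m,\quad \langle x,y\rangle=0,$$

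where $M$ and $N$ are linear and $C=\{u\mid Au-b\in\mathcal K^k\}$. Building on Solodov [13] and Tseng [14], they reformulated a feasible XSDLCP as the minimization of a smooth merit function. They proved that every stationary point is a solution if $MN^*$ is copositive on the dual $(0^+C)^*$ of the recession cone of $C$. For one of their two merit functions they assumed strict copositivity.

A theorem of this kind shows that a descent method cannot stop at a wrong point. It does not show that a solution can be found quickly. We address that question for a problem which contains both nonlinearity and the side constraint. Let

$$\mathcal E:=\mathcal S^k\times\Re^p,\qquad C:=\mathcal K^k\times\{0\},\qquad C^*=\mathcal K^k\times\Re^p .$$

Given a Lipschitz function $F:\mathcal S^m\to\mathcal E$ and a linear mapping $N:\mathcal S^m\to\mathcal E$, we seek $(x,y)$ with

$$[\text{XSDNCP}]\qquad F(x)-Ny\in C,\quad x\in\mathcal K^m,\quad y\in\mathcal K^m,\quad \langle x,y\rangle=0.$$

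Our hypothesis is that, for some $\delta>0$,

$$\langle F(x+N^*h)-F(x),h\rangle\ge\delta\|h\|^2\qquad\text{for all }x\in\mathcal S^m,\ h\in C^*. \tag{1.1}$$

For differentiable $F$, this says that $\nabla F(x)N^*$ is strictly copositive on $C^*$, uniformly in $x$. Thus it is the hypothesis of [11, Theorem 3.3], imposed on every linearization. Three special cases indicate its scope.

- If $k=0$ and $N$ is the identity, we obtain SDNCP with a strongly monotone function.
- A strictly copositive XSDLCP for which $Au$ is positive definite for some $u$ is obtained from the data $AMx-b$ and $AN$.
- If $p=0$ and $N$ is the identity, the problem is to find $x\succeq0$ with $F(x)\succeq0$, and $F$ is required to be strongly monotone only along positive semidefinite directions.

Our main result, Theorem 4.2, is that under (1.1) XSDNCP can be solved at a cost polynomial in the dimensions and in the logarithms of $1/\delta$, of the size of the data, and of the inverse accuracy in the $p$ equations. If $p=0$, the computed solution is exact. Proposition 4.1 shows that this fails for $\delta=0$.

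In the third case above, existence of a solution is classical [7]. The difficulty is to find one at a cost logarithmic in $1/\delta$. Bounds of this type are known for monotone problems, by interior-point methods [4] and by the ellipsoid method [5, 8]. They have recently been extended to problems which have a Minty solution [1, 12]. The latter results rest on cuts that never remove some fixed solution. Condition (1.1) supplies no evident cut of this kind, since it says nothing about two points whose difference lies outside a cone and its negative. Indeed, for the functions in the third case, SDNCP itself is as hard as Brouwer's fixed point problem (Remark 4.2). We know of no earlier polynomial bound for nonlinear functions under (1.1) beyond the monotone case.

Our method uses one known tool. For an arbitrary bounded vector field, the ellipsoid method yields a probability distribution that solves the variational inequality on average. This is the accuracy certificate of Nemirovski, Onn and Rothblum [8]; closely related ideas appear in [10, 15]. The new step is a bisection procedure which turns two such distributions, separated along the cone, into a single point with a controlled function value. We use it to increase the logarithmic determinant of the slack, with the usual scaling of interior-point methods [9].

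Section 2 introduces the distributions and the basic bisection inequality. Section 3 treats functions that are monotone along the second-order cone. Section 4 contains the complexity results for XSDNCP.

Throughout, $\mathcal S^m$ and $\mathcal S^k$ may also be spaces of block diagonal symmetric matrices with a fixed block structure, so that nonnegative orthants are included. Norms of vectors and matrices are Euclidean, and $[\cdot]_+$ is the projection onto $\mathcal K^m$. Subscripts 1 and 2 on a mapping into $\mathcal E$ denote its two components. Function values are exact. An *operation* is an exact real arithmetic operation, a comparison, a square root, or an eigenvalue decomposition of a symmetric matrix. Constants in $O(\cdot)$ are absolute.

## 2. Basic results

**Definition 2.1** *Let $\mathcal Z$ be a convex cone in a Euclidean space. A function $G$ from the space into itself is $\delta$-monotone along $\mathcal Z$ if*

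$$\langle G(w+h)-G(w),h\rangle\ge\delta\|h\|^2\quad\text{for all } w \text{ and all } h\in\mathcal Z .$$

The following lemma is the tool from [8]. We include the proof to make clear that it needs no monotonicity.

**Lemma 2.1** *Let $D\subset\Re^d$ be a closed ball of radius $r$, let $h:D\to\Re^d$ satisfy $\|h\|\le H$, and let $\omega>0$. With $O(d^2\log(2+rH/\omega))$ evaluations of $h$, and a number of operations polynomial in this quantity, one can compute a random point $U\in D$ with finitely many values such that*

$$\mathrm E\langle h(U),U-v\rangle\le\omega\qquad\text{for all }v\in D .$$

**Proof.** Put $\epsilon:=\min\{1/2,\omega/(4rH)\}$ and run the ellipsoid method starting from $D$. At a center outside $D$, use a cut which keeps $D$. At a center $u_j\in D$, stop with $U=u_j$ if $h(u_j)=0$, and otherwise keep the half-space $\langle h(u_j),\cdot-u_j\rangle\le0$. After $O(d^2\log(1/\epsilon))$ steps the volume is less than $\epsilon^d\,\mathrm{vol}\,D$.

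Hence, for each $v\in D$, some point of $v+\epsilon(D-v)\subset D$ has been cut off at some $u_j$. This gives $\langle h(u_j),u_j-v\rangle\le2\epsilon rH\le\omega/2$. By the minimax theorem, the convex function

$$\pi\mapsto\max_{v\in D}\sum_j\pi_j\langle h(u_j),u_j-v\rangle$$

has minimum at most $\omega/2$ on the unit simplex. This function has a closed form and is bounded by $2rH$ in absolute value. A second run of the ellipsoid method minimizes it within $\omega/2$ and gives the distribution of $U$. □

In the rest of this section, and in Lemmas 3.1–3.3, the function

$$g=(\varphi,\gamma):\Re\times\Re^d\to\Re\times\Re^d$$

has Lipschitz constant 1 and is $\delta$-monotone, with $\delta>0$, along the second-order cone

$$\Lambda:=\{(t,u)\mid\|u\|\le t\}.$$

**Definition 2.2** **(a)** *A cloud $c$ is a random point $Z_c=(t_c,U_c)$ with finitely many values and a constant first coordinate $t_c$, called its height. The means of $U_c$, $\varphi(Z_c)$ and $\gamma(Z_c)$ are denoted by $u_c$, $\varphi_c$ and $\gamma_c$. The radius of $c$ is the largest value of $\|U_c-u_c\|$, and*

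$$\kappa_c:=\mathrm E\langle\gamma(Z_c),U_c-u_c\rangle .$$

**(b)** *For clouds $a$ and $b$, taken to be independent, we write $a\prec b$ if $Z_b-Z_a\in\Lambda$ always holds. We put*

$$W(a,b):=\mathrm E\langle g(Z_b)-g(Z_a),Z_b-Z_a\rangle .$$

A single point is a cloud with $\kappa=0$. Expanding the inner product gives

$$W(a,b)=(\varphi_b-\varphi_a)(t_b-t_a)+\langle\gamma_b-\gamma_a,u_b-u_a\rangle+\kappa_a+\kappa_b, \tag{2.1}$$

and monotonicity along $\Lambda$ gives

$$a\prec b\ \Longrightarrow\ W(a,b)\ge\delta(t_b-t_a)^2\ge0. \tag{2.2}$$

Let $a,b$ be clouds with $t_a<t_b$. Let $\bar t,\bar u,\bar\varphi,\bar\gamma$ be the averages of the corresponding quantities of $a$ and $b$. To *bisect* $(a,b)$ with parameters $r$ and $\omega$ means to apply Lemma 2.1 to $h(u)=\gamma(\bar t,u)-\bar\gamma$ on the ball with center $\bar u$ and radius $r$. The result is a cloud $c$ of height $\bar t$ and radius at most $2r$, with $\|u_c-\bar u\|\le r$. The choice $v=u_c$ in Lemma 2.1 shows that $\kappa_c\le\omega$.

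**Lemma 2.2** *Let $c$ be obtained by bisecting $(a,b)$. Suppose that $a\prec c\prec b$ and $\kappa_a,\kappa_b\le\omega$. Let $\Omega$ satisfy $W(a,b)\le\frac32\Omega$ and $\omega\le\frac1{10}\Omega$. Then*

**(a)** $W(a,c)+W(c,b)\le\frac12W(a,b)+3\omega$;

**(b)** $\|\gamma_c-\bar\gamma\|\le\Omega/r$;

**(c)** $|\varphi_c-\bar\varphi|\,(t_b-t_a)\le4\Omega+r\|\gamma_b-\gamma_a\|+(\Omega/r)\|u_b-u_a\|$.

**Proof.** Let

$$Q:=\mathrm E\langle\gamma(Z_c)-\bar\gamma,U_c-\bar u\rangle=\kappa_c+\langle\gamma_c-\bar\gamma,u_c-\bar u\rangle .$$

From (2.1) we obtain

$$W(a,c)+W(c,b)=2Q+\tfrac12W(a,b)+\tfrac12(\kappa_a+\kappa_b), \tag{2.3}$$

$$\begin{aligned}W(a,c)-W(c,b)={}&(\varphi_c-\bar\varphi)(t_b-t_a)+\langle\gamma_c-\bar\gamma,u_b-u_a\rangle\\&+\langle\gamma_b-\gamma_a,u_c-\bar u\rangle+\kappa_a-\kappa_b .\end{aligned} \tag{2.4}$$

Maximizing over $v$ in Lemma 2.1 gives $Q+r\|\gamma_c-\bar\gamma\|\le\omega$. Therefore (2.3) yields

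$$W(a,c)+W(c,b)+2r\|\gamma_c-\bar\gamma\|\le\tfrac12W(a,b)+\tfrac12(\kappa_a+\kappa_b)+2\omega . \tag{2.5}$$

All terms on the left are nonnegative by (2.2). The right side is at most $\frac12W(a,b)+3\omega\le1.05\,\Omega$. This proves (a) and (b), and also gives $|W(a,c)-W(c,b)|\le1.05\,\Omega$.

Since the right side of (2.5) is nonnegative, we have $\kappa_a+\kappa_b\ge-1.9\,\Omega$. Together with $\kappa_a,\kappa_b\le0.1\,\Omega$, this implies $|\kappa_a-\kappa_b|\le2.1\,\Omega$. Part (c) now follows from (2.4). □

## 3. Ascent along the second-order cone

The aim of this section is to increase $\varphi$ by a prescribed amount while changing $g$ by only a polylogarithmic multiple of that amount. We first show how to pass from two clouds to one point.

**Lemma 3.1** *Let $\ell,\beta>0$ and $0<\theta\le1/200$. Let $n$ be the least positive integer with $6^{1-n}\ell\le\beta$, and put*

$$\omega:=8^{-n}\beta\ell/10. \tag{3.1}$$

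*Let $a,b$ be clouds of radius at most $\ell/16$ such that $t_b-t_a=\ell$, $\kappa_a,\kappa_b\le\omega$ and*

$$W(a,b)\le\beta\ell,\quad\|u_b-u_a\|\le\theta\ell,\quad|\varphi_b-\varphi_a|\le\beta,\quad\|\gamma_b-\gamma_a\|\le2\beta/\theta .$$

*Then with $O(d^2n^2)$ evaluations of $g$ one can compute a point $z=(t,u)$ with $t_a\le t\le t_b$ and*

$$\|u-u_a\|\le6\theta\ell,\qquad|\varphi(z)-\varphi_a|\le600\beta,\qquad\|\gamma(z)-\gamma_a\|\le11\beta/\theta .$$

**Proof.** Put $(a_0,b_0):=(a,b)$ and

$$\ell_i:=4^{-i}\ell,\qquad r_i:=6^{-i}\theta\ell,\qquad\Omega_i:=8^{-i}\beta\ell .$$

In round $i=0,\dots,n-1$, we bisect $(a_i,b_i)$ and then bisect both halves, always with parameters $r_i$ and $\omega$. This gives five clouds, and hence four consecutive pairs. Of the two inner pairs, let $(a_{i+1},b_{i+1})$ be one with the smaller value of $W$. Its heights differ by $\ell_{i+1}$, and both of its clouds were created in round $i$.

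We first check the order relations. Call $\|u_{c'}-u_c\|/(t_{c'}-t_c)$ the slope of a pair $(c,c')$. The two levels of bisection in round $i$ increase the slope by at most

$$2r_i/\ell_i+4r_i/\ell_i=6\theta(2/3)^i .$$

So every pair that occurs has slope at most $19\theta$. Every cloud in round $i$ has radius at most $\ell_i/16$. This holds for $a$ and $b$ by assumption, and for the other clouds because their radius is at most $12r_i\le12\theta\ell_i$. Consecutive clouds in round $i$, at either level, have a height difference $\Delta\ge\ell_i/4$. Their $u$-coordinates always differ by at most $19\theta\Delta+\ell_i/8\le\Delta$. Hence they are related by $\prec$.

Next we show by induction that $W(a_i,b_i)\le\Omega_i+5\omega$. Since $\omega\le\Omega_i/10$, this bound allows us to apply Lemma 2.2 with $\Omega=\Omega_i$ to $(a_i,b_i)$, and then, by part (a), to its halves. The four resulting values of $W$ are nonnegative, and their sum is at most $\frac14W(a_i,b_i)+7.5\,\omega$. Thus

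$$W(a_{i+1},b_{i+1})\le\tfrac18W(a_i,b_i)+3.75\,\omega\le\Omega_{i+1}+5\omega .$$

Finally, compare the means of each cloud with the linear interpolation, at the same height, of the means of $a$ and $b$. The deviation of a new cloud is at most the larger deviation of its two parents plus the change made in its own bisection. Each round adds two generations. Hence the deviation of $u_c$ is at most $2\sum_i r_i\le2.4\,\theta\ell$. By Lemma 2.2 (b), the deviation of $\gamma_c$ is at most

$$2\sum_i\Omega_i/r_i=2\sum_i(3/4)^i\beta/\theta\le8\beta/\theta .$$

In particular, the values $\gamma_c$ of any two of our clouds differ by at most $18\beta/\theta$. A pair bisected in round $i$ has height difference at least $\ell_i/2$. Lemma 2.2 (c) therefore gives

$$|\varphi_c-\bar\varphi|\le\left(8(1/2)^i+36(2/3)^i+19(3/4)^i\right)\beta\le63(3/4)^i\beta .$$

So the deviation of $\varphi_c$ is at most $504\beta$.

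Let $z$ be any value of the cloud $a_n$. The values of this cloud form a set of diameter at most $2r_{n-1}\le\min\{\beta,2\theta\ell\}$. Since $g$ has Lipschitz constant 1, the three asserted estimates follow. There are $3n$ calls of Lemma 2.1. In each of them we may take $H=2\ell$, so that $\log(2+rH/\omega)=O(n)$. □

We now fix an integer $J\ge0$ with $\delta\ge2^{-J}$, and set

$$\nu:=10^7(J+2),\qquad\beta:=\frac2\nu,\qquad\theta:=\frac1{100\nu^2},\qquad\sigma:=\sqrt{601\beta}.$$

These numbers satisfy $6\beta\le\sigma\le0.01$ and $5(J+2)\sigma^2\le1/200$.

We define a *jump of size $\tau$* from a point $o$. Replacing $g$ by $g(o+\cdot)-g(o)$, we may describe it for $o=0$ and $g(0)=0$. Put

$$\ell:=\tau/\nu,\qquad r:=\ell/32,\qquad\lambda:=2/(\theta^2\tau),$$

and define $\omega$ by (3.1). Note that $\omega\le\ell/(40\nu)$. For $i=0,\dots,\nu$, let $t_i:=\tau+i\ell$ and apply Lemma 2.1 to $u\mapsto\gamma(t_i,u)+\lambda u$ on the ball $\|u\|\le r$. This gives a cloud $c_i$ of height $t_i$, whose quantities we index by $i$. Since $\mathrm E\|U_i\|^2\ge\|u_i\|^2$, we have

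$$\kappa_i+\langle\gamma_i+\lambda u_i,u_i-v\rangle\le\omega\qquad\text{whenever }\|v\|\le r. \tag{3.2}$$

The jump is called *blocked* if $\varphi_\nu>1$.

**Lemma 3.2** **(a)** *A jump is blocked if $\tau\ge2^J$, and it is not blocked if $\tau\le1/4$.*

**(b)** *If a jump is not blocked, one application of Lemma 3.1 gives a point $z=(t,u)$ and a number $f\in[0,1.1]$ such that*

$$\tau\le t\le2\tau,\quad\|u\|\le(\sqrt f+\sigma)\theta\tau,\quad\|\gamma(z)\|\le2(\sqrt f+\sigma)/\theta,\quad|\varphi(z)-f|\le\sigma^2 .$$

**Proof.** We have $0\prec c_i$. Combining (2.1) and (2.2) with the maximum of (3.2) over $v$, we get

$$t_i\varphi_i+\omega\ge\delta t_i^2+\lambda\|u_i\|^2+r\|\gamma_i+\lambda u_i\|. \tag{3.3}$$

We also have $c_i\prec c_{i+1}$. Adding (3.2) for $i$ with $v=u_{i+1}$ and for $i+1$ with $v=u_i$, we get

$$0\le W(c_i,c_{i+1})\le(\varphi_{i+1}-\varphi_i)\ell-\lambda\|u_{i+1}-u_i\|^2+2\omega. \tag{3.4}$$

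(a) If $\tau\ge1/\delta$, then (3.3) gives $2\tau\varphi_\nu\ge4\tau-\omega>2\tau$. If $\tau\le1/4$, all values of $c_\nu$ have norm at most 1, so that $\varphi_\nu\le1$.

(b) By (3.3), $\varphi_j\ge-\omega/\tau$ for all $j$. By (3.4), each increment $\varphi_{j+1}-\varphi_j$ is at least $-1/(20\nu)$. Since $\varphi_\nu\le1$, it follows that $\varphi_j\le1.05$ for all $j$. Then (3.3) gives

$$\|\gamma_j+\lambda u_j\|\le3\tau/r=96\nu\le\beta/(2\theta). \tag{3.5}$$

Choose $i$ with the smallest increment. This increment is at most $(1+\omega/\tau)/\nu$. Hence $|\varphi_{i+1}-\varphi_i|\le\beta$, and (3.4) yields

$$W(c_i,c_{i+1})\le\beta\ell,\qquad\|u_{i+1}-u_i\|\le\sqrt{\beta\ell/\lambda}=\theta\ell .$$

Because $\lambda\theta\ell=\beta/\theta$, (3.5) gives $\|\gamma_{i+1}-\gamma_i\|\le2\beta/\theta$. Both clouds have radius at most $\ell/16$, and (3.2) shows that $\kappa_i,\kappa_{i+1}\le\omega$. So Lemma 3.1 applies to $(c_i,c_{i+1})$ and produces a point $z$.

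Put $f:=\varphi_i+\beta\in[0,1.1]$. Then $\lambda\|u_i\|^2\le2\tau f$ by (3.3), that is, $\|u_i\|\le\theta\tau\sqrt f$. Lemma 3.1 and (3.5) now give

$$\|u\|\le\theta\tau(\sqrt f+3\beta),\qquad\|\gamma(z)\|\le(2\sqrt f+12\beta)/\theta,\qquad|\varphi(z)-f|\le601\beta .$$

These imply the assertions. □

When a jump from $o$ is not blocked, we *move* to $o+z$ and call $f$ the *gain* of the move. A single move may gain almost nothing. The next lemma shows that we cannot move past a blocked jump without a definite gain.

**Lemma 3.3** *Suppose that the jump of size $2\tau$ from $o$ is blocked, and that five consecutive moves of size $\tau$ are made starting from $o$. Then one of these moves has gain at least $1/100$.*

**Proof.** Let $o=0$ and $g(0)=0$. Let $\alpha\le1.1$ be the largest value of $\sqrt f+\sigma$ among the five moves, and let $z=(t,u)$ be the point reached. By Lemma 3.2 (b),

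$$t\ge5\tau,\qquad\|u\|\le5\alpha\theta\tau,\qquad\|\gamma(z)\|\le10\alpha/\theta,\qquad\varphi(z)\le5\alpha^2 .$$

Let $c$ be the highest cloud of the blocked jump. Then $t_c=4\tau$ and $\varphi_c>1$. The parameters of that jump satisfy $r=\tau/(16\nu)$, $\lambda=1/(\theta^2\tau)$ and $\omega\le\tau/100$. In particular, $\|u\|\le r$ and $c\prec z$. From $W(c,z)\ge0$ and from (3.2) with $v=u$, we obtain

$$\begin{aligned}(\varphi_c-\varphi(z))(t-4\tau)&\le\langle\gamma(z)-\gamma_c,u-u_c\rangle+\kappa_c\\&\le\omega+\langle\gamma(z)+\lambda u,u-u_c\rangle-\lambda\|u-u_c\|^2\\&\le\omega+\frac{\|\gamma(z)+\lambda u\|^2}{4\lambda}\\&\le(0.01+57\alpha^2)\tau .\end{aligned}$$

Hence $1<\varphi_c\le0.01+62\alpha^2$, and so $\alpha>0.12$. Since $\sigma\le0.01$, the lemma follows. □

We collect these results in a form which needs no normalization.

**Proposition 3.1** *Let $g=(\varphi,\gamma)$ have Lipschitz constant $L$ and be $\delta$-monotone along $\Lambda$, with $g(0)=0$ and $L/\delta\le2^J$. There is a number $\Gamma\ge1$, depending only on $J$ and satisfying $\Gamma=O((J+2)^3)$, with the following property. For any $\eta>0$, one can compute a point $z=(t,u)$ such that*

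$$\|u\|\le t/2,\qquad\varphi(z)\ge\eta,\qquad\|g(z)\|\le\Gamma\eta,$$

*using $O(d^2(J+2)^3)$ evaluations of $g$ and a number of operations polynomial in $d$ and $J$.*

**Proof.** Replacing $g$ by $g(200\eta\,\cdot/L)/(200\eta)$, we may assume that $L=1$ and $\eta=1/200$. Start at the origin with $\tau=2^J$. Attempt a jump of size $\tau$ from the current point. If it is blocked, halve $\tau$, and otherwise move. Repeat this until five consecutive moves have been made.

By Lemma 3.2 (a), the first jump is blocked and $\tau$ never falls below $1/4$. So the procedure stops after at most $5(J+2)$ moves. The last five moves satisfy the hypothesis of Lemma 3.3. Summing the estimates of Lemma 3.2 (b), we find that the final point satisfies $\|u\|\le t/2$ and

$$\varphi(z)\ge\frac1{100}-5(J+2)\sigma^2\ge\frac1{200},\qquad\|g(z)\|\le5(J+2)\left(1.2+\frac{2.2}\theta\right)=O((J+2)^3).$$

There are $O(J+2)$ jumps. In each of them $\ell/\beta=\tau/2\le2^J$, so the integer $n$ of Lemma 3.1 is $O(J+2)$. Each jump makes $\nu+1$ calls of Lemma 2.1 with $H=3\tau+\lambda r$, for which $\log(2+rH/\omega)=O(J+2)$, and at most one call of Lemma 3.1. This gives the stated cost. □

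## 4. Complexity results for XSDNCP

We first solve a nonlinear matrix inequality while keeping a system of equations nearly unchanged. Points of $\mathcal E$ are written $w=(X,\xi)$.

**Theorem 4.1** *Let $k\ge1$. Let $G:\mathcal E\to\mathcal E$ have Lipschitz constant $L$ and be $\delta$-monotone along $C^*$, where $\delta>0$. Suppose that we are given $L$, $\delta$, a point $w^0=(X^0,\xi^0)$, a bound $R\ge\|G_1(w^0)\|$ and a number $\varepsilon\in(0,R]$. Then one can compute $w=(X,\xi)$ such that*

$$X\succeq X^0,\quad G_1(w)\succeq0,\quad\|G_2(w)-G_2(w^0)\|\le\varepsilon,\quad\mathrm{tr}[X-X^0]\le12kR/\delta .$$

*The numbers of evaluations of $G$ and of operations are polynomial in $\dim\mathcal E$, $\log(L/\delta)$ and $\log(R/\varepsilon)$.*

**Proof.** If $\dim\mathcal E=1$, take $X=X^0+R/\delta$. Otherwise let $d:=\dim\mathcal E-1$. By translation and scaling we may assume that $w^0=0$, $G_2(0)=0$ and $R=\delta=1$. Then $L\ge1$ and $\varepsilon\le1$. Define

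$$S(w):=G_1(w)+\Big(2-\frac{\mathrm{tr}[X]}{2k}\Big)I,\qquad\hat G(w):=(S(w),G_2(w)).$$

The function $\hat G$ has Lipschitz constant at most $2L$ and is $\frac12$-monotone along $C^*$. Also $S(0)\succeq I$.

The algorithm starts at $w=0$ and stops as soon as $G_1(w)\succeq0$. We will show that its iterates satisfy

$$X\succeq0,\qquad S(w)\succ0,\qquad\det S(w)\ge1,\qquad\|G_2(w)\|\le\varepsilon. \tag{4.1}$$

Suppose that (4.1) holds and that the algorithm does not stop at $w$. Write $S=S(w)$. Since $G_1(w)$ has a negative eigenvalue, we have

$$\mathrm{tr}[X]<4k,\qquad\lambda_{\min}(S)<2. \tag{4.2}$$

Monotonicity in the direction $(0,\xi)\in C^*$ gives

$$\|\xi\|\le\|G_2(X,\xi)-G_2(X,0)\|\le1+4kL .$$

Thus $\|w\|\le9kL$. With $B:=12kL^2$, it follows that

$$B^{1-k}I\preceq S\preceq BI, \tag{4.3}$$

where the lower bound uses $\det S\ge1$.

We now describe one iteration. Let $\rho\ge1$ be a parameter to be chosen below. Identify $\Re^d$ isometrically with the space of pairs $u=(Y,\zeta)\in\mathcal E$ satisfying $\mathrm{tr}[Y]=0$, and put

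$$T(t,u):=\big(S^{-1/2}(tI+Y)S^{-1/2},\ \rho\zeta\big),\qquad g(z):=T^*\big(\hat G(w+Tz)-\hat G(w)\big).$$

Then $T\Lambda\subset C^*$. By (4.3), the singular values of $T$ lie in $[B^{-1},\rho B^k]$. Hence $g$ satisfies the hypotheses of Proposition 3.1 with

$$J:=\lceil\log_2(\rho^2B^{2k+3})\rceil .$$

Apply that proposition with $\eta=1/(2\Gamma^2)$, and take $w^+:=w+Tz$ as the next iterate. Since $z\in\Lambda$, we have $X^+\succeq X$.

Let $D:=S^{-1/2}(S(w^+)-S)S^{-1/2}$. Then $\varphi(z)=\mathrm{tr}[D]$, while $\gamma(z)$ consists of the traceless part of $D$ and of $\rho(G_2(w^+)-G_2(w))$. Therefore

$$\mathrm{tr}[D]\ge\eta,\qquad\|D\|\le\Gamma\eta\le\tfrac12,\qquad\|G_2(w^+)-G_2(w)\|\le1/\rho .$$

It follows that $S(w^+)\succ0$. Using $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$, we also obtain

$$\log\det S(w^+)-\log\det S\ge\eta-\Gamma^2\eta^2=\frac1{4\Gamma^2}. \tag{4.4}$$

Put $n_*:=\lceil4\Gamma^2k\log B\rceil+1$, and let $\rho\ge1$ be the least power of two with $\rho\varepsilon\ge n_*$. Since $n_*=O((k\log B+\log\rho)^7)$, such a $\rho$ exists, and $J=O(k\log B+\log(1/\varepsilon))$. With this choice, (4.1) is preserved during the first $n_*$ iterations. By (4.3) and (4.4), the algorithm stops within these iterations. The total number of evaluations is $O(d^2J^{10})$.

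It remains to bound the trace. Let $\Delta:=X^+-X$ be the increment in the last iteration. Since $\|u\|\le t/2$, we have $\Delta\succeq\frac t2S^{-1}$. So $\mathrm{tr}[\Delta]\ge t/4$ by (4.2). On the other hand,

$$\frac{\mathrm{tr}[\Delta]^2}{2k}\le\frac12\|Tz\|^2\le\langle g(z),z\rangle\le\frac12\|z\|\le t .$$

Hence $\mathrm{tr}[\Delta]\le8k$. By (4.2), the final trace is at most $12k$. □

The trace bound does not depend on $L$. This allows us to enforce complementarity by a very steep penalty, and so to prove the main result.

**Theorem 4.2** *Suppose that $F$ is Lipschitz and satisfies (1.1) with $\delta>0$. Let $L\ge2$ be a given upper bound on $1/\delta$, $\|F(0)\|$, the operator norm of $N$ and the Lipschitz constant of $F$. Then for every $\varepsilon\in(0,1]$ one can compute $x,y\in\mathcal K^m$ such that*

$$\langle x,y\rangle=0,\qquad F_1(x)-N_1y\succeq0,\qquad\|F_2(x)-N_2y\|\le\varepsilon .$$

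*The numbers of evaluations of $F$ and of operations are polynomial in $m,k,p$ and $\log(L/\varepsilon)$. In particular, if $p=0$, an exact solution of XSDNCP is obtained at a cost polynomial in $m,k$ and $\log L$.*

**Proof.** Let $\tilde F:=(F_1-\varepsilon I,F_2)$, which also satisfies (1.1). Let $\mu\in(0,1]$ be a parameter. For $(s,w)\in\Re\times\mathcal E$ define

$$\hat x:=(1+s)I+N^*w,\qquad y:=\mu^{-1}[-\hat x]_+,$$

$$G(s,w):=\big(mL^3s-\mathrm{tr}[y],\ \tilde F(\hat x)-Ny\big).$$

We regard $s$ as an additional diagonal block, so that the matrix component now has order $k+1$.

Consider an increment $(\Delta s,h)\in\Re_+\times C^*$, and denote the resulting increments by $\Delta\hat x$, $\Delta y$, $\Delta\tilde F$ and $\Delta G$. Since the projection is monotone, $\langle\Delta y,\Delta\hat x\rangle\le0$. Hence

$$\begin{aligned}\langle\Delta G,(\Delta s,h)\rangle&=mL^3(\Delta s)^2-\langle\Delta y,\Delta\hat x\rangle+\langle\Delta\tilde F,h\rangle\\&\ge mL^3(\Delta s)^2+\frac{\|h\|^2}L-L\sqrt m\,\Delta s\,\|h\|\\&\ge\frac{(\Delta s)^2+\|h\|^2}{2L}.\end{aligned}$$

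Thus $G$ is $\frac1{2L}$-monotone along $\Re_+\times C^*$. Its Lipschitz constant is at most $\mu^{-1}$ times a polynomial in $m$ and $L$.

We next find a starting point $(0,w^0)$, with $w^0=(0,\xi^0)$, at which $\|G_2\|\le\varepsilon/3$. If $p=0$, there is nothing to do. Otherwise the function $h(\xi):=G_2(0,(0,\xi))$ is strongly monotone on $\Re^p$. So it has a zero $\xi^*$ with $\|\xi^*\|\le2L\|h(0)\|$. Applying Lemma 2.1 on a ball containing $\xi^*$, and taking $v=\xi^*$, we get $\mathrm E\|U-\xi^*\|^2\le2L\omega$. Thus $\xi^0:=\mathrm EU$ has the required property for a value of $\omega$ with $\log(1/\omega)=O(\log(mL/(\mu\varepsilon)))$.

Let $\hat x^0$ and $y^0$ correspond to this starting point. We have $\langle y^0,\hat x^0\rangle\le0$ and $N^*w^0=\hat x^0-I$. Therefore

$$\|\xi^0\|\ge\langle\tilde F(\hat x^0)-Ny^0,w^0\rangle\ge\langle\tilde F(I),w^0\rangle+\frac{\|\xi^0\|^2}L+\mathrm{tr}[y^0].$$

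With $a:=1+\|\tilde F(I)\|$, this gives $\|\xi^0\|\le La$ and $\mathrm{tr}[y^0]\le La^2$. Consequently $\|G(0,w^0)\|\le R$, where $R\ge1$ is an explicit polynomial in $m,k,L$ which does not depend on $\mu$.

Apply Theorem 4.1 with this $R$ and with accuracy $\varepsilon/3$. It returns $(s,w)$ such that

$$\tilde F_1(\hat x)-N_1y\succeq0,\qquad\|F_2(\hat x)-N_2y\|\le2\varepsilon/3,$$

$$\mathrm{tr}[y]\le mL^3s\le24m(k+1)L^4R=:\bar y .$$

The number $\bar y$ does not depend on $\mu$. So we may choose $\mu:=\varepsilon/(3L\bar y)$ from the outset.

Finally, let $x:=[\hat x]_+=\hat x+\mu y$. Then $x,y\in\mathcal K^m$ and $\langle x,y\rangle=0$. Moreover,

$$\|F(x)-F(\hat x)\|\le L\mu\bar y=\varepsilon/3 .$$

Hence $F_1(x)-N_1y\succeq\frac23\varepsilon I$ and $\|F_2(x)-N_2y\|\le\varepsilon$. The cost is polynomial because $\log(1/\mu)=O(\log(m(k+1)L/\varepsilon))$. For $p=0$, take $\varepsilon=1$. □

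In [11, Theorem 3.2], copositivity and feasibility suffice to exclude spurious stationary points for the linear problem. For nonlinear functions, these two assumptions do not give a polynomial algorithm. Below we identify diagonal matrices with vectors and write $e$ for the vector of ones.

**Proposition 4.1** *Let $m=k\ge2$ and $p=0$, let all matrices be diagonal, and let $N$ be the identity. There is a family of solvable instances of XSDNCP, with Lipschitz constant at most $\sqrt k$ and satisfying (1.1) with $\delta=0$, on which every deterministic algorithm needs at least $2^{k-1}-1$ evaluations in the worst case to find $x,y\ge0$ with $\mathrm{dist}(F(x)-y,C)<1/4$.*

**Proof.** Write $x=(x_1,x')$. For $q\in\{0,1\}^{k-1}$, put

$$f_q(x'):=\tfrac14-\min\{\tfrac12,\|x'-q\|\},\qquad F_q(x):=(f_q(x'),\,x_1e).$$

The Lipschitz bound is immediate. For $h=(h_1,h')\ge0$, we have

$$\langle F_q(x+h)-F_q(x),h\rangle\ge h_1(\langle e,h'\rangle-\|h'\|)\ge0 .$$

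The pair $x=(1,q)$, $y=0$ is a solution. Any acceptable output has $f_q(x')>-1/4$, that is, $\|x'-q\|<1/2$.

The $2^{k-1}$ open balls defined by this inequality are disjoint. Answer every query with $(-1/4,x_1e)$. Each answer excludes at most one $q$. After fewer than $2^{k-1}-1$ queries, two values of $q$ remain, and no output is acceptable for both. □

**Remark 4.1** The logarithmic dependence on $\delta$ is substantial even for $p=0$. Let $A$ be skew-symmetric, and apply Theorem 4.1 to $G(x)=Ax+\delta x-e$ on the orthant, starting from 0. The output $x\ge0$ is nonzero, and $\bar x=x/\langle e,x\rangle$ satisfies $A\bar x\ge-\delta e$. So this special case already solves symmetric matrix games to accuracy $\delta$.

**Remark 4.2** The conclusion of Theorem 4.1 cannot be strengthened to include $\langle X,G_1(w)\rangle=0$. Let $h:\Re^k\to\Re^k$ be any function with $\|h\|\le1$ and Lipschitz constant 1. For $a\ge2$, put

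$$G(x):=h(x)+a(\langle e,x\rangle-1)e .$$

This function is $(a-1)$-monotone along the orthant, with $L/\delta\le2k+1$. If $x\ge0$, $G(x)\ge0$ and $\langle x,G(x)\rangle=0$, then $|\langle e,x\rangle-1|\le1/a$. Moreover, $x$ solves the variational inequality for $h$ on the simplex $\{v\ge0\mid\langle e,v\rangle=\langle e,x\rangle\}$. Since $h$ and $a$ are arbitrary, this contains the approximation of Brouwer fixed points, which requires exponentially many evaluations [3].

## 5. Concluding remark

We have shown that the strict copositivity condition of [11], imposed uniformly on a Lipschitz nonlinear function, makes XSDNCP solvable at polynomial cost in exact real arithmetic. Copositivity and feasibility alone do not. The exponents and constants in our bounds are large, and we do not propose the algorithm for practical use in its present form. We leave open whether a polynomial bound holds for $\delta=0$ when a feasible pair of positive definite matrices is given in advance.

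## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv preprint, 2025.

[2] M.S. Gowda, "On the extended linear complementarity problem," *Mathematical Programming* 72: 33-50, 1996.

[3] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity* 5: 379-416, 1989.

[4] M. Kojima, S. Shindoh and S. Hara, "Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices," *SIAM Journal on Optimization* 7: 86-125, 1997.

[5] H.-J. Lüthi, "On the solution of variational inequalities by the ellipsoid method," *Mathematics of Operations Research* 10: 515-522, 1985.

[6] O.L. Mangasarian and J.-S. Pang, "The extended linear complementarity problem," *SIAM Journal on Matrix Analysis and Applications* 16: 359-368, 1995.

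[7] J.J. Moré, "Coercivity conditions in nonlinear complementarity problems," *SIAM Review* 16: 1-16, 1974.

[8] A. Nemirovski, S. Onn and U.G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Mathematics of Operations Research* 35: 52-78, 2010.

[9] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[10] C.H. Papadimitriou and T. Roughgarden, "Computing correlated equilibria in multi-player games," *Journal of the ACM* 55(3): Article 14, 2008.

[11] M. Shibata, N. Yamashita and M. Fukushima, "The extended semidefinite linear complementarity problem: A reformulation approach," in *Nonlinear Analysis and Convex Analysis*, W. Takahashi and T. Tanaka, eds., World Scientific, Singapore, 1999.

[12] A. Soleymani, G. Farina and P. Jaillet, "Resolvent ellipsoid for Minty set inclusions," arXiv:2611.11691, 2026.

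[13] M.V. Solodov, "Some optimization reformulations of the extended linear complementarity problem," *Computational Optimization and Applications* 13: 187-200, 1999.

[14] P. Tseng, "Merit functions for semi-definite complementarity problems," *Mathematical Programming* 83: 159-185, 1998.

[15] B.H. Zhang, I. Anagnostides, E. Tewolde, R.E. Berker, G. Farina, V. Conitzer and T. Sandholm, "Expected variational inequalities," in *Proceedings of the International Conference on Machine Learning*, 2025.
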